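# One thruster can steer a target-pointing satellite in its orbital plane: resilience and delayed tracking with a vanishing thrust margin

Claude

*Autonomous unpublished manuscript*

## Abstract

An inspection satellite keeps its camera on its target, so its thrusters turn with the line of sight. Existing guarantees for such a satellite after a loss of control authority require spare thrust in every direction. We ask which directions are really needed, in the planar Clohessy–Wiltshire model. With no limit on time, fuel or distance, a single one-sided thruster makes the satellite globally controllable if and only if its force has no component toward the target. When the uncontrolled thrust can be canceled, spare thrust directly away from the target suffices to reach every state, with a control that may depend on the whole uncontrolled signal. It is also necessary if no controlled thruster is perpendicular to the line of sight. We then give a necessary and sufficient condition for local exponential tracking of a holding point or periodic free orbit. Under that condition, a small actuation delay $\tau$ causes an error $O(\tau)$. As a consequence, the five-thruster inspector of Bouvier, Panag, Woollands and Ornik is resilient to the loss of any one thruster, where only one case was known. In the four new cases, the order $\tau$ is optimal.

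## Notation

We write $|\cdot|$ for the Euclidean norm, $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. The rotation of $\mathbb R^2$ by the angle $\theta$ is $R_\theta$. The Minkowski difference is $\mathcal X\ominus\mathcal Y=\{p:p+\mathcal Y\subseteq\mathcal X\}$. Input signals are measurable. The letter $M$ denotes positive constants that may change from line to line.

## 1 Introduction

A satellite inspecting another one must keep a camera aimed at it. If the camera and the thrusters are fixed to the body, then the directions in which the satellite can push depend on where it is. Bouvier, Panag, Woollands and Ornik [1] study such an inspector after a *loss of control authority*, in which one thruster fires arbitrarily and the others must compensate.

Their analysis uses the set $\mathcal P$ of thrusts that remain available whatever the faulty thruster does. When $\mathcal P$ contains a disc centered at zero, the rotation of the body can be undone and linear theory applies [2, 3, 4]. This holds for one of their five thrusters. For the other four, zero lies on the boundary of $\mathcal P$. They observe that their reference trajectory can then no longer be followed, and leave the resilience of these cases undecided.

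The available theory does not settle these cases. Brammer's criterion [4] allows one-sided inputs but is linear. Caillau, Dell'Elce, Herasimenka and Pomet [6] treat nonlinear systems whose control set is not a neighborhood of zero. Their global results require all free motions to be periodic, whereas almost all Clohessy–Wiltshire motions are unbounded. Related work designs finite-time controls for partially uncontrolled systems [5], closed relative orbits with one input [7], and maneuvers under direction or pointing constraints [8, 9]. To our knowledge, it has not been asked in which directions a target-pointing satellite needs spare thrust.

We make four contributions, all for the planar model.

1. One thruster gives global controllability exactly when it does not push toward the target (Theorem 1). Pointing is what makes this possible: one thruster fixed in the orbital frame never suffices.
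2. If the faulty thrust can be canceled and no controlled thruster is perpendicular to the line of sight, then resilience is decided by the spare thrust in a single direction (Theorem 2).
3. We characterize local exponential tracking of periodic free motions for every thruster layout, and show that the same condition handles small delays (Theorem 3). The faulty thrust need only be measurable, while [1, Theorem 4] assumes it Lipschitz.
4. We settle the four remaining failures of [1] and find the optimal order of their tracking error (Corollary 1).

Section 2 gives the model. Section 3 treats reachability without delay, and Section 4 treats tracking with delay. Section 5 returns to the inspector of [1].

## 2 Motivation and background

Let $q=(x,y)$ be the position of the chaser relative to the target, with $x$ radial and $y$ along-track, and let $X=(q,\dot q)$. We normalize the orbital rate and the thrust-to-mass ratio to 1. The Clohessy–Wiltshire equations [10], in the form used in [1], become
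$$\ddot q=Gq+S\dot q+a,\qquad a=R_\theta\,p,\qquad G=\begin{bmatrix}3&0\\0&0\end{bmatrix},\quad S=\begin{bmatrix}0&2\\-2&0\end{bmatrix}.\tag{1}$$
Here $\theta$ is the polar angle of $q$, and $p=(p_1,p_2)$ is the net thrust in the body frame. The body direction $\nu=(1,0)$ points away from the target. The value given to $\theta$ at $q=0$ will not matter, because our trajectories meet $q=0$ only while coasting or at an endpoint.

After the malfunction,
$$p=Bu+Cw,\qquad u\in\mathcal U=[0,1]^m,\qquad w\in\mathcal W=[0,1]^l.\tag{2}$$
The nonzero columns $B_i$ and $C_j$ are the forces of the controlled and uncontrolled thrusters.

**Definition 1.** System (1) with a given constraint on $p$ is *controllable* if every state can be steered to every state in finite time. System (1)–(2) is *resilient* if it is controllable by $u$ for every fixed signal $w$.

As in [1, Definition 1], the control may depend on the whole signal $w$. We will point out when it needs only the present or the past of $w$.

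**Definition 2.** The *thrust margin* in the body direction $\eta\in\mathbb R^2$ is
$$H(\eta)=\max_{u\in\mathcal U}\eta\cdot Bu+\min_{w\in\mathcal W}\eta\cdot Cw=\sum_i(\eta\cdot B_i)^+-\sum_j(\eta\cdot C_j)^-.$$

The function $H$ is Lipschitz and positively homogeneous, and
$$\mathcal P=B\mathcal U\ominus(-C\mathcal W)=\{p:\eta\cdot p\le H(\eta)\text{ for all }\eta\}.$$
Thus $H\ge0$ means that every uncontrolled thrust can be canceled. In that case we let $\bar u(w)$ be the element of $\mathcal U$ of least norm with $B\bar u(w)=-Cw$. The guarantees of [1] for this spacecraft assume $H(\eta)>0$ for all $\eta\ne0$.

**Problem 1.** In which directions must $H$ be positive for the chaser to reach every state, and for it to track an inspection orbit despite an actuation delay?

## 3 Resilient reachability with instantaneous control

We begin with the case in which no thruster is uncontrolled.

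**Theorem 1.** *Let $\mathcal N\subset\mathbb R^2$ be a convex polytope containing $0$. System (1) with $p\in\mathcal N$ is controllable if and only if $\mathcal N$ contains some $p\neq0$ with $p_1\ge0$. In particular, a single thruster with force $b\ne0$ gives controllability if and only if $b\cdot\nu\ge0$.*

The three cases of the proof occupy Sections 3.1–3.3. They use the classical drift and oscillation coordinates
$$c=\dot y+2x,\qquad Y=y-2\dot x,\qquad \zeta=x-2c+i\dot x,\qquad z=e^{it}\zeta.$$
These satisfy $x=2c+\operatorname{Re}\zeta$, $y=Y+2\operatorname{Im}\zeta$, and
$$\dot c=a_y,\qquad \dot Y=-3c-2a_x,\qquad \dot z=e^{it}(-2a_y+ia_x).\tag{3}$$
A thruster fixed in the orbital frame would make $c$ monotone, and so could not give controllability.

System (1) has two symmetries.

- **(S1)** The map $q\mapsto-q$ preserves $p$ and changes the signs of $c$, $Y$ and $\zeta$.
- **(S2)** The reversed path $(x(T-t),-y(T-t))$ is a trajectory with thrust $(p_1,-p_2)(T-t)$. On states, this reversal is $(c,Y,\zeta)\mapsto(c,-Y,\bar\zeta)$.

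We also need the polar form of (1). With $\varrho=|q|$,
$$p_1=\ddot\varrho-\varrho(\dot\theta+1)^2+\varrho(1-3\cos^2\theta),\qquad p_2=\varrho\ddot\theta+2\dot\varrho(\dot\theta+1)+3\varrho\cos\theta\sin\theta.\tag{4}$$

### 3.1 Thrust toward the target

**Proposition 1.** *Suppose that $|p|\le \bar p$ and $p_1\le-\kappa|p|$, where $\bar p,\kappa>0$. If $y_0$ is large, every trajectory starting at rest at $(0,y_0)$ stays in $\{y>0\}$.*

*Proof.* In the sector $|x|<\kappa y/2$, the vector $(\sin\theta,\cos\theta)$ is within $\kappa/2$ of $\nu$. Hence $a_y\le-\kappa|a|/2$ there. While the chaser stays in this sector, $g=-c$ is nondecreasing from $0$, and
$$\int_0^t|a|\le \frac{2g}{\kappa},\qquad \int_0^t g\ge\int_0^t \frac{g\dot g}{\bar p}=\frac{g^2}{2\bar p}.$$
Then (3) gives $|\zeta|\le4g/\kappa$ and
$$|x|\le\Big(2+\frac4\kappa\Big)g,\qquad y\ge y_0+\frac{3g^2}{2\bar p}-\frac{12g}{\kappa}.$$
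For large $y_0$, these bounds imply $|x|<\kappa y/2$ for every $g\ge0$. The trajectory therefore never reaches the boundary of the sector. ∎

Pushing toward a target that is far behind lowers the orbit of the chaser, which then drifts further ahead. Pushing away has the opposite effect, and we now exploit it.

### 3.2 Thrust away from the target

We let the direction of the thrust vary with time, since the uncontrolled thrusters will later determine it.

**Proposition 2.** *Let $s_0>0$ and let $k$ be measurable with $|k|\le K$. System (1) with $p(t)=s(t)(1,k(t))$ and $s(t)\in[0,s_0]$ is controllable.*

*Proof.* Let $L=2(1+K)$, and let $\Sigma$ be the sector $\sin\theta-K|\cos\theta|\ge1/2$ around the positive $y$-axis. In $\Sigma$ we have $a_y\ge s/2$, so we may choose $\mu=a_y$ freely in $[0,s_0/2]$. Then $a_x=\mu h(t,q)$ with $|h|\le L$, and $h$ is uniformly Lipschitz in $q$ for $y\geq1$.

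*Step 1: a burn far from the target.* Start at time $t_1$ with $(c,z)=(c_0,z_0)$, and choose $c_*>c_0$ and $z_*\in\mathbb C$. Put $\omega=e^{-it}(z-z_*)$. Apply
$$\mu=\min\{s_0/2,\ \varphi(\omega)^+\},\qquad \varphi(\omega)=1+2\operatorname{Re}\omega-L|\operatorname{Im}\omega|-|\omega|,$$
until $c=c_*$, and coast afterwards. For $|\omega|\ge2$, equation (3) gives
$$\frac{d|\omega|}{dt}=\mu\,\frac{-2\operatorname{Re}\omega+h\operatorname{Im}\omega}{|\omega|}\le-\mu\Big(1-\frac1{|\omega|}\Big)\le-\frac{\dot c}2.$$
At the end of the burn we thus have
$$|z-z_*|\le\max\{2,\ |z_0-z_*|-(c_*-c_0)/2\}.\tag{5}$$

To bound the duration, choose $\alpha_0\in(0,\pi/2)$ such that $2\cos\alpha-L|\sin\alpha|\ge1$ for $|\alpha|\le\alpha_0$. If $z$ were frozen, we would have $\varphi(\omega)\ge1$ during a time $2\alpha_0$ in each period of length $2\pi$. Now $|\dot z|\le(2+L)\dot c$, and $\varphi$ is $(3+L)$-Lipschitz. So in each full period of the burn, either $c$ gains at least $1/[2(2+L)(3+L)]$, or $\varphi(\omega)\ge1/2$ during a time $2\alpha_0$. In both cases $c$ gains an amount bounded below in terms of $s_0$ and $K$.

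The duration of the burn, and the changes of $z$ and $Y$ during it, are therefore bounded in terms of $s_0,K,|c_0|,|c_*|$. In particular, the burn stays in $\Sigma\cap\{y\ge1\}$ if $Y(t_1)$ is large.

The state at a fixed time after the burn depends continuously on $t_1$, $z_*$ and the starting state. Indeed, two burns with nearby data stay close until the first one ends, because the feedback is Lipschitz. At that time, the other burn has only a small amount of $\int\mu$ left to spend.

*Step 2: exact arrival at a prescribed time.* Suppose that the state $(c_0,Y_0,\zeta_0)$ at time $t_0$ and the goal $(c_g,Y_g,\zeta_g)$ satisfy
$$c_0<0<c_g,\qquad c_g-c_0\ge2(|\zeta_0|+|\zeta_g|).$$
Take $T$ large and put $z_g=e^{iT}\zeta_g$. Coast until $t_1$, burn with $c_*=c_g$ and $|z_*-z_g|\le2$, and coast until $T$. By (5), $|z(T)-z_*|\le2$. By (3),
$$Y(T)-Y_g=3(c_g-c_0)(t_1-\bar t+r),\qquad \bar t=\frac{Y_g-Y_0-3c_0t_0+3c_gT}{3(c_g-c_0)},$$
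where $r=r(t_1,z_*)$ is continuous and $|r|\le M$ independently of $T$.

Both $\bar t$ and $T-\bar t$ tend to infinity with $T$. So for $|t_1-\bar t|\le M$ and large $T$, the burn takes place in $\Sigma$ and ends before $T$. The continuous map
$$(t_1,z_*)\longmapsto\big(\bar t-r,\ z_g+z_*-z(T)\big)$$
sends $\{|t_1-\bar t|\le M\}\times\{|z_*-z_g|\le2\}$ into itself. By Brouwer's theorem it has a fixed point, and for these parameters the goal is reached at time $T$. The lower bound on $T$ is uniform over compact sets of goals satisfying the hypotheses.

*Step 3: states with $c\ne0$.* From a state with $c<0$, coast until $Y$ is large, then burn with $z_*=0$ and a large $c_*=N$. This gives $c=N$ and $|\zeta|\le2$. By (S1), a state with $c>0$ can similarly be brought to $c=-N$ and $|\zeta|\le2$. One or two such burns produce either sign.

Step 2 and (S1) now give the following. From any state with $c\neq0$, all states of a given compact subset of $\{c\neq0\}$ can be reached at every sufficiently large time.

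*Step 4: states with $c=0$.* We claim that for each $X_0$ there are a time $T_0$ and a compact set $\mathcal K\subset\{c\ne0\}$, both independent of $k$, such that some trajectory from $X_0$ is in $\mathcal K$ at time $T_0$.

If $c\ne0$, it suffices to coast. If $c=0$ and $X_0\neq0$, the free motion passes through the points $(0,Y\pm2|\zeta|)$, at least one of which is nonzero. Fire there with $s=s_0$ for a short fixed time. The chaser remains in $\Sigma$ or $-\Sigma$, so $c$ changes by an amount bounded below. The same timing works near $X_0$, and coasting allows us to increase $T_0$. The claim therefore holds uniformly on compact subsets of $\mathbb R^4\setminus\{0\}$.

For $X_0=0$, start instead at rest at $(1/n,0)$ and take $s=s_0$. On an interval $[0,t']$ independent of $k$ and of large $n$, we have $\varrho\le s_0/2$. Then (4) gives $\ddot\varrho\ge s_0/2$, so $\varrho\ge s_0t^2/4$. By the Arzelà–Ascoli theorem and dominated convergence, a subsequence converges to a trajectory from $0$ with the same bound. At time $t'$ it lies in a fixed compact subset of $\mathbb R^4\setminus\{0\}$. This proves the claim.

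By (S2), each goal has a time $T_1$ and a compact set $\mathcal K'\subset\{c\neq0\}$ with the reverse property. For every $T\geq T_1$, some state of $\mathcal K'$ at time $T-T_1$ can be steered to the goal at time $T$. For large $T$, Step 3 joins the two pieces. ∎

### 3.3 Thrust across the line of sight

Now let $p=(0,\beta s)$, with $\beta\in\{-1,1\}$ fixed and $s\in[0,s_0]$. Far from the target, this thrust changes $c$ only at a rate of order $1/y$. We will accumulate these small changes.

**Lemma 1.** *For each $N$ there are $\bar y$ and $M$ with the following property. From any state with $|c_0|,|\zeta_0|\le N$ and $y_0\ge\bar y$, and for any $\Delta\in[0,1/y_0]$, one can reach a state with $c=c_0+\Delta$, $\zeta=0$ and $|y-y_0|\le M$.*

*Proof.* For $y>0$, the dynamics are equivalent to
$$a_x=\ddot x+x-2c,\qquad \dot c=-a_x\,x/y,\qquad \dot y=c-2x,\qquad 0\le-\beta a_x\le s_0\sin\theta.\tag{6}$$
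We prescribe $x(t)$ and solve for $c$ and $y$. Write $\zeta_0=\xi_0+iv_0$. For a large integer $n$, put $D=2\pi n$, $\omega_\pm=1\pm1/n$, $F=-\beta s_0/3$, and
$$\xi_\pm(t)=F\Big(1-\cos t+\frac{\cos\omega_\pm t-\cos t}{2(1-\omega_\pm^2)}\Big)+\Big(1-\frac tD\Big)(\xi_0\cos t+v_0\sin t)+\frac{\xi_0}D\sin t.$$
The pair $(\xi_\pm,\dot\xi_\pm)$ equals $(\xi_0,v_0)$ at $t=0$ and $(0,0)$ at $t=D$. Also,
$$\ddot\xi_\pm+\xi_\pm=F\big(1+\tfrac12\cos\omega_\pm t\big)+O(1/n).$$
Define $\Gamma(\xi)=-\int_0^D(\ddot\xi+\xi)(2c_0+\xi)\,dt$. Orthogonality of the cosines on $[0,D]$ gives
$$\Gamma(\xi_\pm)=-\frac{F^2D}{8(1-\omega_\pm^2)}+O(n)=\pm\frac{\pi F^2n^2}{8}+O(n).$$
Fix $n$, depending only on $N$ and $s_0$, such that $\pm\Gamma(\xi_\pm)\ge2$ and $-\beta(\ddot\xi_\pm+\xi_\pm)\in[s_0/7,2s_0/3]$.

Take a smooth $\psi$ with $\psi(0)=\dot\psi(0)=\dot\psi(D)=0$ and $\psi(D)=1$. For each convex combination $\xi$ of $\xi_-$ and $\xi_+$, set $x=2c_0+\xi+2\Delta\psi$. As $y_0\to\infty$, the solution of (6) satisfies, uniformly in the data,
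$$y=y_0+O(1),\qquad c=c_0+O(1/y_0),\qquad a_x=\ddot\xi+\xi+O(1/y_0).$$
The thrust is therefore admissible for large $y_0$, and
$$y_0\big(c(D)-c_0\big)=\Gamma(\xi)+O(1/y_0).$$
By the intermediate value theorem, some $\xi$ gives $c(D)=c_0+\Delta$. Then $x(D)=2c(D)$ and $\dot x(D)=0$, that is, $\zeta(D)=0$. ∎

**Proposition 3.** *System (1) with $p=(0,\beta s)$ and $s\in[0,s_0]$ is controllable.*

*Proof.* Let $\mathcal L=\{\zeta=0,\ c\ne0\}$. This set is invariant under (S2), which exchanges the two values of $\beta$. It therefore suffices to show that every state can be steered to every state of $\mathcal L$.

Start with $c_0<0$ and fix $c'>0$. Take $N\ge\max(|c_0|,|\zeta_0|,c')$ in Lemma 1, with $\bar y\ge2M$. Coast until $y=y_0$ is very large. Then apply the lemma repeatedly with $\Delta=\min(1/y,c'-c)$ until $c=c'$.

Let $y_j$ be the value of $y$ after $j$ maneuvers. While $y_j\geq\bar y$, we have $\log(y_j/y_{j+1})\le2M/y_j$. The sum of $1/y_j$ over the maneuvers with $\Delta=1/y_j$ is at most $c'-c_0$. Hence every maneuver starts at
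$$y_j\ge y_0e^{-2M(c'-c_0)},$$
which exceeds $\bar y$ for large $y_0$. The process ends because $y_j\le y_0+Mj$ and the harmonic series diverges. We arrive at $c=c'$ and $\zeta=0$ with $y$ as large as we wish, and coasting then passes through every lower value of $y$.

Thus all of $\mathcal L\cap\{c>0\}$ is reachable from $\{c<0\}$. By (S1), all of $\mathcal L$ is reachable from any state with $c\ne0$.

If $c=0$ and $X\ne0$, coast to a point where $q\neq0$ and fire with $s=s_0$. The coordinate $c$ cannot stay zero. Otherwise $a_y=0$, hence $x=0$, hence $a_x=\ddot x+x-2c=0$, contradicting $|a|=s_0$.

Finally, to leave $X=0$, take $\varrho=\alpha t^2$ and any solution on $(0,1/2]$ of
$$\dot\theta=-1+\beta\sqrt{2/t^2+1-3\cos^2\theta}.$$
Then $\dot\theta+1=\beta\sqrt2/t+O(t)$ and $\ddot\theta=-\beta\sqrt2/t^2+O(1)$. By (4), $p_1=0$ and $p_2=\alpha\beta(3\sqrt2+O(t^2))$. This is admissible for small $\alpha>0$ and small $t$, and $X(t)\to0$ as $t\to0$. ∎

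*Proof of Theorem 1.* If $\mathcal N$ contains some $p\ne0$ with $p_1\ge0$, it contains the segment $[0,p]$, and Proposition 2 or 3 applies. Otherwise, all vertices of $\mathcal N$ lie in a convex cone $\{p_1\le-\kappa|p|\}$ with $\kappa>0$, and Proposition 1 applies. ∎

### 3.4 Resilience

**Theorem 2.** *Assume $H\ge0$. If $H(\nu)>0$, then system (1)–(2) is resilient. If $H(\nu)=0$ and no $B_i$ is perpendicular to $\nu$, then it is not resilient.*

*Proof.* Let $u^*$ maximize $\nu\cdot Bu$ over $\mathcal U$. For $\sigma\in[0,1]$, the control $u=(1-\sigma)\bar u(w)+\sigma u^*$ produces $p=\sigma(Bu^*+Cw)$. The vector $Bu^*+Cw(t)$ is bounded and its first coordinate is at least $H(\nu)$. If $H(\nu)>0$, Proposition 2 applies with $s_0=H(\nu)$.

Under the second hypothesis, let $w$ be constant and equal to a minimizer $w^*$ of $\nu\cdot Cw$. The polytope $\mathcal N=B\mathcal U+Cw^*$ contains $0$ and lies in $\{p_1\le0\}$. Since $u^*$ is unique, $0$ is its only point with $p_1=0$. By Theorem 1, the system is not controllable for this $w$. ∎

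**Remark.** In the first case, the parameters $t_1$ and $z_*$ depend on the future of $w$. No anticipation is needed when $0\in\mathcal P$ and $\mathcal P$ contains some $p\ne0$ with $p_1\ge0$. Theorem 1 then gives a signal $p(t)\in\mathcal P$ in advance, and one solves $Bu(t)=p(t)-Cw(t)$ as in [3] and [1, Theorem 1].

## 4 Resilient tracking in the presence of actuation delay

The transfers above may go very far from the target. An inspector must also be able to stay near a given orbit using delayed measurements.

### 4.1 Framework

The periodic free motions, which are those with $c=0$, form a three-dimensional vector space $\Lambda$. Up to a time shift, those that avoid the target are
$$q_{\rm ref}(t)=(\rho\cos t,\ Y_{\rm ref}-2\rho\sin t),\qquad \rho\geq0,\quad |Y_{\rm ref}|\ne2\rho.\tag{7}$$
The case $\rho=0$ is a holding point. If $|Y_{\rm ref}|<2\rho$, the chaser flies around the target.

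Fix such a reference and let $R(t)$ be the rotation by its polar angle. Write $d=q-q_{\rm ref}$ and $E=(d,\dot d)$, so that $\ddot d=Gd+S\dot d+a$. A *controller with delay $\tau$* computes $u(t)$ from $t$ and the histories of $X$ and $w$ up to time $t-\tau$.

For a smooth curve $\lambda$ in $\mathbb R^2$, define
$$\eta_\lambda=R^\top\lambda,\qquad I_\lambda=\lambda\cdot\dot d-\dot\lambda\cdot d-\lambda\cdot Sd.$$
Since $G$ is symmetric and $S$ is skew-symmetric,
$$\dot I_\lambda=\lambda\cdot a-(\ddot\lambda-G\lambda-S\dot\lambda)\cdot d.\tag{8}$$
For $\lambda\in\Lambda$ the last term vanishes. This is the classical adjoint identity behind Lawden's primer vector [11].

### 4.2 A necessary and sufficient condition

**Theorem 3.** *For any reference (7) and any $B$ and $C$, the following are equivalent.*

*(i) There are $r_0,\gamma,M>0$ such that, for every $w$ and every $|E(0)|\le r_0$, some control, possibly depending on all of $w$, gives $|E(t)|\le Me^{-\gamma t}|E(0)|$ for all $t\ge0$.*

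*(ii) $H\ge0$, and for every nonzero $\lambda\in\Lambda$ there is a time $t$ with $H(\eta_\lambda(t))>0$.*

*(iii) There are $r_0,\tau_0,\gamma,M>0$ and, for each $\tau\in[0,\tau_0]$, a controller with delay $\tau$ such that, for every $w$ and every $|E(0)|\le r_0$,*
$$|E(t)|\le M\big(e^{-\gamma t}|E(0)|+\tau\big)\qquad\text{for all }t\ge0.$$

*Proof.* Taking $\tau=0$ shows that (iii) implies (i).

*(i) implies (ii).* If $E(0)=0$, then $E\equiv0$. Hence every constant $w$ can be canceled, and $H\ge0$.

Suppose that $H(\eta_\lambda)\equiv0$ for some nonzero $\lambda\in\Lambda$. Let $w(t)$ minimize $\eta_\lambda(t)\cdot Cw$, so that $\eta_\lambda\cdot p\le0$ for every control. With $\chi=\lambda-R_\theta R^\top\lambda$, identity (8) gives
$$\dot I_\lambda=\eta_\lambda\cdot p+\chi\cdot a\le\chi\cdot(\ddot d-Gd-S\dot d).$$
Near the reference, $|\chi|+|\dot\chi|\le M|E|$. Integrate over $[0,\infty)$, treating the term $\chi\cdot\ddot d$ by parts. The exponential bound yields
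$$-I_\lambda(0)\le M|E(0)|^2$$
for all small $E(0)$. This is impossible, because $I_\lambda(0)$ is a nonzero linear function of $E(0)$.

*(ii) implies (iii).* The feedback combines damping [12], extremal aiming [13], and a small gain on the secular mode, as in the stabilization of saturated systems [14].

*Step 1: the controller.* Let $c,Y,\zeta,z$ now denote the coordinates of $E$, which also satisfy (3). For a parameter $\delta\in(0,1]$, put $f=2c-\delta Y$, $h=\delta Y$, and
$$\ell=(\operatorname{Im}\zeta,\ f-2\operatorname{Re}\zeta),\qquad \eta(t,E)=-R(t)^\top\ell,\qquad v_i(\eta)=\min\{H(\eta),\ m(\eta\cdot B_i)^+\}.$$
Take $u=0$ on $[0,\tau)$, and afterwards
$$u(t)=\big(1-H(\eta)\big)\,\bar u\big(w(t-\tau)\big)+v(\eta),\qquad \eta=\eta\big(t,E(t-\tau)\big).\tag{9}$$
This lies in $\mathcal U$ when $H(\eta)\le1$, hence for small errors. The net thrust is
$$p(t)=Cw(t)-Cw(t-\tau)+g\big(\eta,w(t-\tau)\big),\qquad g(\eta,w)=Bv(\eta)+H(\eta)Cw.$$
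The map $g$ is Lipschitz in $\eta$, uniformly in $w$. For $s\ge0$ we have $s\min(H,ms)\ge sH-H^2/(4m)$. Summing this over the controlled thrusters gives the first of the bounds
$$\eta\cdot g(\eta,w)\ge\tfrac34H(\eta)^2,\qquad |g(\eta,w)|\le MH(\eta).\tag{10}$$
The second follows from $0\le v_i\le H$.

*Step 2: contraction for an ideal system.* Consider the error dynamics with $a=R(t)g(\eta(t,E),w(t))$ and arbitrary $w$. Constants in this step do not depend on $\delta$ or $w$. Let
$$V=\tfrac12|\zeta|^2+\tfrac14(f^2+h^2).$$
From (3), $\dot h=-\delta(3c+2a_x)$ and $\dot f=2a_y-\dot h$, where $c=(f+h)/2$. Using $\ell\cdot a=-\eta\cdot g$ and (10),
$$\begin{aligned}\dot V&=\ell\cdot a+\tfrac34\delta(f^2-h^2)+\delta(f-h)a_x\\&\le-\tfrac12H(\eta)^2+\tfrac34\delta(f^2-h^2)+M\delta^2V.\end{aligned}\tag{11}$$
Fix an interval of length $2\pi$. Mark initial values with the index $0$, and let $J=\int H(\eta)^2$ over the interval. By (11), $V\le MV_0$ on the interval. Hence
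$$|z-z_0|+|f-f_0|\le M\big(\sqrt J+\delta\sqrt{V_0}\big),\qquad |h-h_0|\le M\delta\sqrt{V_0}.\tag{12}$$

Freezing $z$ and $f$ in $-\ell$ gives the curve
$$\lambda(t)=-\big(\operatorname{Im}(e^{-it}z_0),\ f_0-2\operatorname{Re}(e^{-it}z_0)\big).$$
It belongs to $\Lambda$ and depends linearly and injectively on $(z_0,f_0)$. By (ii), homogeneity and compactness,
$$|z_0|^2+f_0^2\le M\int H(\eta_\lambda)^2.$$
Since $H$ is Lipschitz, (12) lets us replace $\eta_\lambda$ by $\eta$. Throughout the interval we obtain
$$|z_0|^2+f_0^2+f^2\le M(J+\delta^2V_0),\qquad h^2\ge\tfrac12h_0^2-M\delta^2V_0.$$
For small $\delta$, this implies $V_0\le M(J+h_0^2)$. Integrating (11), the final value $V_1$ satisfies
$$V_1-V_0\le-\big(\tfrac12-M\delta\big)J-\tfrac{3\pi}4\delta h_0^2+M\delta^2V_0\le-\frac{\delta}{M}V_0$$
for small $\delta$. Fix such a $\delta$. The norm $\|E\|=\sqrt V$ then contracts over each period by a factor $\vartheta<1$ independent of $w$.

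*Step 3: delay and nonlinearity.* On $[0,\tau]$ the error changes by $O(\tau)$. For $t\ge\tau$, put
$$\tilde E(t)=E(t)-\Big(0,\ R_{\theta(t)}\int_{t-\tau}^tCw(s)\,ds\Big).$$
This removes the term $Cw(t)-Cw(t-\tau)$ from the dynamics. While $E$ stays in a small ball, $\dot\theta$ and $\dot E$ are bounded, and $R_\theta-R=O(|E|)$. Both $E(t)$ and $E(t-\tau)$ then differ from $\tilde E(t)$ by $O(\tau)$.

Thus $\tilde E$ solves the ideal system, driven by $w(t-\tau)$, up to an additive term $O(\tau+|\tilde E|^2)$. The ideal system is Lipschitz, so Grönwall's inequality gives $\|\tilde E\|\le M(\|\tilde E(t)\|+\tau)$ on $[t,t+2\pi]$, and
$$\|\tilde E(t+2\pi)\|\le\vartheta\|\tilde E(t)\|+M\big(\tau+\|\tilde E(t)\|^2\big).$$
For small $r_0$ and $\tau_0$, induction over the periods shows that $E$ stays in the small ball and satisfies (iii). ∎

A delayed controller therefore works whenever one that knows the future does. The margin may vanish in many directions, provided that no nonzero periodic free motion, seen from the body frame, remains among them.

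### 4.3 Checking the condition

Let $Z$ be the closed set of angles $\alpha$, modulo $2\pi$, at which $H(\cos\alpha,\sin\alpha)=0$.

**Lemma 2.** *Assume $H\ge0$. Condition (ii) requires $0,\pi\notin Z$. Conversely, suppose $0,\pi\notin Z$.*

*(a) If $|Y_{\rm ref}|>2\rho$, or if $Z$ is finite, then (ii) holds.*

*(b) If $Y_{\rm ref}=0$, then (ii) holds if and only if $Z$ contains none of the arcs*
$$\pm\{\alpha\in(0,\pi):\ s\le\tan(\alpha/2)\le4s\},\qquad s>0.$$

*Proof.* The angle of $\eta_\lambda$ is the oriented angle from $q_{\rm ref}$ to $\lambda$. Taking $\lambda=\pm q_{\rm ref}$ proves the first statement.

Now suppose that $0,\pi\notin Z$ and that a nonzero $\lambda\in\Lambda$ violates (ii). Represent $(x,y)$ by $x+iy/2$, which preserves collinearity. With $\omega=e^{-it}$, we have
$$q_{\rm ref}=\rho\omega+iY_{\rm ref}/2,\qquad \lambda=\sigma\omega+iY_\lambda/2$$
for some $\sigma\in\mathbb C$ and $Y_\lambda\in\mathbb R$. Their quotient $\Phi(\omega)=\lambda/q_{\rm ref}$ maps the unit circle onto a circle or a point.

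This image contains no nonzero real number, since $0,\pi\notin Z$. It does not contain $0$ either. Otherwise it would be a circle tangent to the real axis at $0$, and the angle of $\eta_\lambda$ would approach $0$ or $\pi$, contradicting the closedness of $Z$. So $\operatorname{Im}\Phi$ has a constant strict sign, and $\det(q_{\rm ref},\lambda)$ never vanishes.

(a) If $|Y_{\rm ref}|>2\rho$, then $\Phi$ is holomorphic on the closed unit disc and $\Phi(0)$ is real. This contradicts the mean value property.

If $Z$ is finite and $\rho>0$, the angle of $\eta_\lambda$ is constant. Then $q_{\rm ref}\cdot\lambda$ is a constant multiple of $\det(q_{\rm ref},\lambda)$. The determinant has no harmonic of frequency 2, while the dot product has one of amplitude $\frac32\rho|\sigma|$. Hence $\sigma=0$. But then the determinant equals $\rho Y_\lambda\cos t$, which vanishes.

(b) Write $\lambda=\lambda_0+(0,Y_\lambda)$. Since $R(t+\pi)=-R(t)$ and $\lambda_0(t+\pi)=-\lambda_0(t)$,
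$$\eta_{\lambda_0}(t)=\tfrac12\big(\eta_\lambda(t)+\eta_\lambda(t+\pi)\big).$$
The angles of $\eta_\lambda$ fill a closed subinterval of $(0,\pi)$ or $(-\pi,0)$. The angles of $\eta_{\lambda_0}$ lie in the same interval, so $\lambda_0$ is nonzero and also violates (ii).

It remains to decide when a positive multiple of $q_{\rm ref}(t-\phi)$, with $0<|\phi|<\pi$, violates (ii). Its angle $\alpha$ has the sign of $\phi$ and satisfies
$$\cot\alpha=\frac{5\cos\phi-3\cos(2t-\phi)}{4\sin\phi}.$$
For $\phi>0$, the half-angle formulas show that $\tan(\alpha/2)$ ranges exactly over $[\frac12\tan\frac\phi2,\ 2\tan\frac\phi2]$. Negative $\phi$ gives the opposite arc. These are the arcs in the statement. ∎

### 4.4 The cost of the delay

**Proposition 4.** *Suppose that $H(n)=0$ for a unit vector $n$, and that $D=\sum_j|n\cdot C_j|>0$. For each reference (7) there is $\kappa>0$ with the following property. If a controller with delay $\tau\in(0,1]$ ensures, from some initial state, that $|d(t)|\le\varepsilon$ for all $t\ge T$ and all $w$, then $\varepsilon\ge\kappa\tau$.*

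*Proof.* We may assume $\varepsilon\le\frac12\min|q_{\rm ref}|$. Put $\lambda=Rn$, $I=I_\lambda$ and $\phi=\lambda\cdot d$. For $t\ge T$ we have $R_\theta-R=O(\varepsilon)$, so (8) gives
$$\dot\phi=I+O(\varepsilon),\qquad \dot I=n\cdot p+O(\varepsilon).$$
Let $w^+$ and $w^-$ maximize and minimize $n\cdot Cw$. The two extreme values differ by $D$.

First take $w\equiv w^+$. Since $|\phi|\le\varepsilon$, there is $t_1\in[T+1,T+2]$ with $I(t_1)\le M\varepsilon$.

Now let $w$ switch from $w^+$ to $w^-$ at time $t_1-\tau$. The control is unchanged before $t_1$, so in this second run $I(t_1)\le-D\tau+M\varepsilon$. After $t_1$, every control gives $n\cdot p\le H(n)=0$. Thus $I\le-D\tau+M\varepsilon$ on $[t_1,t_1+1]$, and
$$-2\varepsilon\le\phi(t_1+1)-\phi(t_1)\le-D\tau+M\varepsilon.\qquad∎$$

## 5 Application to the inspection mission

The thrusters of [1] have the forces
$$b_1=(1,1),\quad b_2=(1,-1),\quad b_3=(-1,-1),\quad b_4=(-\sqrt2,0),\quad b_5=(-1,1).$$
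The margins after one loss are as follows.

| Uncontrolled thruster | $H(\eta)$ | $Z$ |
|---|---|---|
| 4 | $2\max(\lvert\eta_1\rvert,\lvert\eta_2\rvert)-\sqrt2\,\eta_1^+$ | $\emptyset$ |
| 1 or 3 | $\lvert\eta_1-\eta_2\rvert+\sqrt2\,\eta_1^-$ | $\{\pi/4\}$ |
| 2 or 5 | $\lvert\eta_1+\eta_2\rvert+\sqrt2\,\eta_1^-$ | $\{-\pi/4\}$ |

**Corollary 1.** *This spacecraft is resilient to the loss of any one thruster, with a control that uses only the present value of $w$. After any such loss, it can track every reference (7) as in Theorem 3(iii). After the loss of thruster 1, 2, 3 or 5, the optimal worst-case position error after transients is of order exactly $\tau$ as $\tau\to0$.*

*Proof.* In the three rows of the table, $\mathcal P$ contains respectively a disc around $0$, the segment $[0,b_2]$, and the segment $[0,b_1]$. The remark after Theorem 2 gives the first statement. Lemma 2(a) and Theorem 3 give the second. Proposition 4 applies with $n=(1,\pm1)/\sqrt2$ and $D=\sqrt2$, and gives the third. ∎

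The particular reference of [1] remains infeasible after these four losses, but the inspection can use another one. For example, the centered ellipse with semi-axes 80 m and 160 m circles the target and clears the 50 m keep-out sphere of [1] by 30 m. It can be tracked after any single loss, for small initial errors and delays.

**Four thrusters are necessary and sufficient for tracking after any single loss.** Remove thruster 4 from the design. After a loss, $H(\eta)=|\eta_1\pm\eta_2|$, so condition (ii) still holds by Lemma 2(a). Conversely, having $H(\pm\nu)>0$ after every single loss requires two thrusters with a positive first coordinate and two with a negative one.

**The orientation of thruster 4 matters.** Suppose one thruster from $\{1,3\}$ and one from $\{2,5\}$ are both lost. Then $H(\eta)=\sqrt2\,\eta_1^-$, and the spacecraft is not resilient by Theorem 2. If thruster 4 were mounted to push away from the target, the margin would be $\sqrt2\,\eta_1^+$, and it would be resilient to all four of these double losses.

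**The set $\mathcal P$ does not determine the answer.** Take two controlled thrusters $(\pm L,1)$, with $L>0$, and an uncontrolled thruster $(0,-2)$. Then
$$H(\eta)=(L|\eta_1|-|\eta_2|)^+,\qquad \mathcal P=\{0\}.$$
The system with $p\in\mathcal P$ has no control at all. Nevertheless, the spacecraft is resilient by Theorem 2, and it can track every holding point by Lemma 2(a). Here $Z=\pm[\alpha_0,\pi-\alpha_0]$ with $\tan\alpha_0=L$. By Lemma 2(b), it can track a centered ellipse exactly when $\tan(\alpha_0/2)>1/2$, that is, when $L>4/3$.

## 6 Conclusion and future work

In the planar model, a target-pointing chaser that can cancel its faulty thrusters needs spare thrust in few directions. A margin away from the target lets it reach every state. Margins in both directions along the line of sight let it hold station. To circle the target on a centered ellipse, it must in addition have no zero-margin arc of the size given in Lemma 2. Both tracking properties persist under small delays.

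Several questions remain. The global transfers ignore fuel and the keep-out sphere, and they may leave the region where the Clohessy–Wiltshire approximation is accurate. Theorem 2 does not cover the case $H(\nu)=0$ with a controlled thruster perpendicular to the line of sight, nor faults that cannot be canceled. Finally, we have not estimated the admissible delay $\tau_0$, which would be needed before using controller (9) on a specific mission.
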